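# Lower Bounds for Randomized Newton-Based Methods for Monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel functions enter the Newton system of an interior-point method only through its right-hand side. We ask how much can be gained when the right-hand sides and the diagonal scalings are arbitrary. We allow randomization, exact answers and unlimited auxiliary computation, but the coefficient matrix may be accessed only through Newton systems. For monotone Linear Complementarity Problems of size $n$, every such method needs $\Omega(n^{1/4}/\ln^3 n)$ systems in the worst case to halve the complementarity gap from an exact center. For well-conditioned problems, we determine the complexity up to a constant factor. If the Cayley transform of the matrix has norm at most $1-1/\chi$, where $\chi\ge2$, then $\Theta(\chi\ln\frac n\varepsilon)$ systems are necessary and sufficient to reach gap $\varepsilon\le1$, provided that $\chi\ln\frac n\varepsilon\le n^{1/4}/\ln^3n$. The hard matrices are nonsymmetric, and products with the transposed matrix are not part of the model.

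**Key words.** Linear complementarity problems, Interior-point methods, Kernel functions, Randomized algorithms, Lower bounds

## 1. Introduction

For $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the Linear Complementarity Problem (LCP) asks for vectors satisfying

$$s=Mx+q,\qquad x,s\ge0,\qquad xs=0, \tag{1.1}$$

where products of vectors are componentwise. The problem is *monotone* if $x^TMx\ge0$ for all $x$. Monotone matrices lie in every class $P_*(\kappa)$ of Kojima *et al.* [10], so a lower bound for them holds for all these classes.

Interior-Point Methods (IPMs) solve monotone LCPs in $O(\sqrt n\ln\frac n\varepsilon)$ iterations, while the iteration counts observed in practice hardly depend on $n$. This discrepancy has led to many new search directions. They include self-regular and eligible kernel functions [3, 13, 17], algebraically equivalent transformations [5], and the split directions of Ai and Zhang [1].

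Darvay, E.-Nagy, Lesaja, Rigó and Varga [6] analyze a whole class of kernels at once. They express the exponent of $n$ in terms of a few parameters of the kernel, and the best exponent they reach is $1/2$. More recently, Ma, Végh and Vladu [15] improved the dependence on $\kappa$, and Vladu [20] obtained the exponent $1/3$ for symmetric M-matrices.

In the framework of [6], the kernel selects the right-hand side of a Newton system, and the matrix is seen only through that system. This suggests the question studied here: *can any rule for choosing Newton systems remove the polynomial dependence on $n$?*

The classical lower bounds for IPMs do not answer it. Todd and Ye [19] proved an $\Omega(n^{1/3})$ bound for a family of long-step methods. Deza, Nematollahi and Terlaky [8] came within logarithmic factors of $\sqrt n$ for methods that stay near the central path. These results restrict the directions or the trajectory. A general method can leave the path, reweight it as in [12], or use random right-hand sides to learn about $M$. Lower bounds for second-order oracles [2] do not apply either. They hide a nonlinear function, whereas the nonlinear part of (1.1) is known and only a matrix is hidden.

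We prove that the answer is negative, even for randomized methods.

- Halving the gap requires $\Omega(n^{1/4}/\ln^3n)$ Newton systems in the worst case (Theorem 4.1).
- For well-conditioned problems in the range given in Theorem 5.1, the optimal number of systems is $\Theta(\chi\ln\frac n\varepsilon)$. In that range, changing the scaling saves at most a constant factor in the worst case.

We know of no earlier polynomial lower bound for randomized methods in this model. The gap between the exponents $1/4$ and $1/2$ remains open. Our results do not cover Linear Optimization, or methods that also multiply by $M^T$.

Several ingredients come from earlier work. Chains that must be uncovered one link at a time go back to Nemirovski and Yudin [16], and randomly hidden chains appear in [21]. Simchowitz, El Alaoui and Recht [18] used truncated likelihood ratios to analyze adaptive products with a spiked Gaussian matrix. The second-moment method for mixtures is standard in signal detection [9].

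The new ingredient is a link that withstands linear solves. It carries a vector with a hidden support and random signs. Complementarity takes the absolute value of this vector, so the next link depends only on the support. Each sign pattern therefore occurs in just one link and can be averaged out there.

Section 2 describes the model and Section 3 constructs the instances. Section 4 proves the main theorem, and Section 5 treats well-conditioned problems. Section 6 contains concluding remarks. The Appendix states the probabilistic facts that we use.

We write $\mathbf e$ for an all-one vector and $P_Z$ for the orthogonal projector onto a subspace $Z$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The positive constants $c$, $C$ and those in $O(\cdot)$ are absolute and may change from line to line.

## 2. The generic Newton-based method

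We normalize the problem by $q=\mathbf e-M\mathbf e$. Then $x^0=s^0=\mathbf e$ lies on the central path and has gap $n$.

**Definition 2.1.** A *Newton query* consists of vectors $d,d'\ge0$ with $d+d'>0$ and an arbitrary vector $r$. Its answer is the exact solution of

$$-M\Delta x+\Delta s=0,\qquad d\,\Delta x+d'\Delta s=r. \tag{2.1}$$

All coefficient matrices below are unit lower triangular or have a positive definite symmetric part, so the answer exists and is unique.

> **Algorithm 2.1** (generic Newton-based method)
>
> **Input:** $n$, $q$ and a random seed.
>
> **for** $t=1,\dots,T$ **do** choose a Newton query as a measurable function of the input and all earlier answers, and receive its answer.
>
> **Output:** a vector $x$, chosen in the same way.

We call the output an *$\varepsilon$-solution* if $x\ge0$, $s=Mx+q\ge0$ and $x^Ts\le\varepsilon$.

**Remark 2.2.** An inner iteration of the kernel-based framework [6, 13] is the query

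$$d=s,\qquad d'=x,\qquad r=-\mu v\nabla\Psi(v),\qquad v=\sqrt{xs/\mu},$$

where $\Psi$ is the barrier function. Algorithm 2.1 thus includes every kernel, step length and barrier update, even if they vary with the coordinate and the history. Each higher-order correction is another query. So is each product with $M$ and each solve with a principal submatrix of $M$.

It is convenient to use the Cayley transform $R=(I+M)^{-1}(I-M)$. With $y=x-s$ and $z=x+s$, feasibility and the gap take the form

$$y=R(z-2\mathbf e),\qquad z\ge|y|,\qquad 4x^Ts=\|z\|^2-\|y\|^2. \tag{2.2}$$

Complementarity means $z=|y|$, and $M$ is monotone exactly when $\|R\|\le1$. The same substitution turns (2.1) into

$$y=Rz,\qquad z=Dy+\bar r, \tag{2.3}$$

where $D=\operatorname{diag}\big((d'-d)/(d+d')\big)$ and $\bar r=2r/(d+d')$.

## 3. Layered instances

Let $K$ be a sufficiently large integer, let $n\ge K^4\ln^{11}K$, and put

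$$L=\lceil\ln K\rceil,\quad h=K^2L^{10},\quad N=1000Kh,\quad p=\frac1{1000K},\quad \gamma=1-p,\quad \nu=\frac1{6\sqrt N}.$$

We split the coordinates into layers $0,1,\dots,K+1$. Layers $1,\dots,K+1$ have size $N$, and layer $0$ has the remaining $n_0\ge3n/4$ coordinates. From now on, subscripts on $x,s,y,z$ denote layers.

Draw the following objects independently:

- vectors $\delta_k\in\{0,1\}^N$ with independent Bernoulli$(p)$ entries, for $1\le k\le K+1$;
- uniform sign vectors $\sigma_k\in\{-1,1\}^N$, for $1\le k\le K+1$;
- standard Gaussian $N\times N$ matrices $G_k$, for $1\le k\le K$.

Let $A_k$ be the support of $\delta_k$, and call it *regular* if $h/2\le|A_k|\le2h$. With $\Pi=I-\mathbf e\mathbf e^T/N$, define the unit vectors

$$a_k=\frac{\Pi\delta_k}{\|\Pi\delta_k\|},\qquad b_k=\frac{\sigma_k\delta_k}{\sqrt{|A_k|}}.$$

For an irregular support, use fixed unit vectors instead. For a unit vector $v$, let $E_v=(I-\gamma vv^T)^{1/2}$.

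**Definition 3.1.** The $k$-th *link* is the matrix

$$W_k=\gamma\,b_{k+1}a_k^T+\nu\,E_{b_{k+1}}G_kE_{a_k},\qquad 1\le k\le K. \tag{3.1}$$

For $\lambda\in(0,1]$, the *layered instance* is $M=(I+R)^{-1}(I-R)$, where

$$(Rz)_0=0,\qquad (Rz)_1=\lambda\,\frac{\mathbf e^Tz_0}{\sqrt{n_0}}\,b_1,\qquad (Rz)_{k+1}=\lambda W_k\Pi z_k.$$

The matrix $R$ is strictly lower triangular. Hence $M$ is unit lower triangular, and $R$ is its Cayley transform.

We call a probability *negligible* if it is at most $e^{-cL^2}$. An event holds *with high probability* if its complement has negligible probability. This property survives intersections of $K^{O(1)}$ events.

Let $\mathcal G$ be the event that all supports are regular and $\nu\|G_k\|\le\frac12$ for all $k$. By Chernoff's inequality and (A1), it holds with high probability.

**Lemma 3.2.** *On $\mathcal G$, we have $\|W_ku\|^2\le\frac12\big(\|u\|^2+\langle a_k,u\rangle^2\big)$ for all $u$. Consequently $\|R\|\le\lambda$, and $M$ is monotone.*

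*Proof.* Write $a=a_k$ and $b=b_{k+1}$. For a unit vector $v$, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\langle v,W_ku\rangle^2&\le\Big(\gamma|\langle a,u\rangle\langle b,v\rangle|+\tfrac12\|E_au\|\|E_bv\|\Big)^2\\
&\le\Big(\gamma\langle a,u\rangle^2+\tfrac12\|E_au\|^2\Big)\Big(\gamma\langle b,v\rangle^2+\tfrac12\|E_bv\|^2\Big).
\end{aligned}
$$

The first factor equals $\frac12(\|u\|^2+\gamma\langle a,u\rangle^2)$, and the second is at most $1$. The nonzero blocks of $R$ lie on a single block subdiagonal and have norm at most $\lambda$. ∎

The next lemma shows that a point with half the initial gap must reveal $a_K$.

**Lemma 3.3.** *Let $\lambda=1$ and assume $\mathcal G$. Every $n/2$-solution satisfies*

$$|\langle a_K,z_K\rangle|\ge\frac{\sqrt n}{10},\qquad \|z_K\|^2\le6n.$$

*Proof.* Put

$$\alpha_k=\langle a_k,z_k\rangle,\qquad \beta_k=\langle b_k,y_k\rangle,\qquad \eta_k=\big(\|z_k\|^2-\alpha_k^2\big)^{1/2}.$$

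Since $y_0=0$, we have $\|z_0\|\le\sqrt{2n}$. Moreover, $y_1=\beta_1b_1$ with $\beta_1=\mathbf e^Tz_0/\sqrt{n_0}-2\sqrt{n_0}$. Hence

$$(\sqrt3-\sqrt2)\sqrt n\le|\beta_1|\le2\sqrt n.$$

As $\Pi\mathbf e=0$, we have $y_{k+1}=W_k\Pi z_k$. Lemma 3.2 gives

$$\|y_{k+1}\|^2\le\|z_k\|^2-\tfrac12\eta_k^2=\|y_k\|^2+4x_k^Ts_k-\tfrac12\eta_k^2.$$

Summing over $k$ yields $\|z_K\|^2\le6n$ and $\sum_{k=1}^K\eta_k^2\le12n$.

With $\hat p=|A_k|/N\le2p$, we have $|b_k|=\sqrt{1-\hat p}\,a_k+\sqrt{\hat p}\,\mathbf e/\sqrt N$. Since $z_k\ge|y_k|$ and $\mathbf e\perp a_k$,

$$|\beta_k|\le\langle|b_k|,z_k\rangle\le|\alpha_k|+\sqrt{2p}\,\eta_k.$$

Next, $E_{b_{k+1}}b_{k+1}=\sqrt p\,b_{k+1}$ and $\|E_{a_k}\Pi z_k\|\le\sqrt p\,|\alpha_k|+\eta_k$. Thus (3.1) implies

$$|\beta_{k+1}|\ge(1-2p)|\alpha_k|-\tfrac12\sqrt p\,\eta_k.$$

Iterating the last two inequalities and using $pK=10^{-3}$, we obtain

$$|\alpha_K|\ge(1-2pK)|\beta_1|-\big(\sqrt2+\tfrac12\big)\sqrt{12pKn}\ge(0.317-0.210)\sqrt n.\qquad∎$$

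## 4. The complexity analysis

We now state the main result.

**Theorem 4.1.** *For every sufficiently large integer $K$ and every $n\ge K^4\ln^{11}K$, there is a distribution on monotone, unit lower triangular $n\times n$ matrices with the following property. Every version of Algorithm 2.1 that makes at most $K/4$ Newton queries returns an $n/2$-solution with probability at most $e^{-c\ln^2K}$.*

*In particular, halving the gap with probability at least $1/2$ requires $\Omega(n^{1/4}/\ln^3n)$ Newton queries in the worst case.*

Fix $\lambda\in(0,1]$ and a deterministic strategy that makes $T<K/3$ queries and is not given $q$. We extend it to all sequences of answers, so that it can be run with arbitrary matrices in place of the links. We do not condition on $\mathcal G$ until the end.

The $t$-th system (2.3) is solved by forward substitution. For $k=1,\dots,K$ in turn, one computes

$$u_k^t=\Pi\big(D_k^ty_k^t+\bar r_k^t\big),\qquad y_{k+1}^t=\lambda W_ku_k^t.$$

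We call the evaluation of $W_ku_k^t$ the *product $(t,k)$*. Define

$$Z_k^t=\operatorname{span}(u_k^1,\dots,u_k^t),\qquad \tau_k^t=\|P_{Z_k^t}a_k\|^2,\qquad \tau^*=\frac{L^5}{h}.$$

The number $\tau_k^t$ is the *exposure* of link $k$. Let $t_k$ be the first $t\le T$ with $\tau_k^t>\tau^*$, and let $t_k=\infty$ if there is none. We will show that one query exposes at most three new links.

Put $\phi(\tau)=\tau/(1-\gamma\tau)$. For a unit vector $a$ and a nonzero subspace $Z$,

$$\max_{0\ne u\in Z}\frac{\langle a,u\rangle^2}{\|E_au\|^2}=\phi\big(\|P_Za\|^2\big)\le\frac1p. \tag{4.1}$$

### 4.1. A single link

Until it is exposed, a link is hard to distinguish from Gaussian noise, even if both supports are known.

Fix a unit vector $a$ and a set $A$ with $|A|\ge h/2$. Let $b$ have independent uniform entries $\pm|A|^{-1/2}$ on $A$ and zeros elsewhere. Let $G$ be an independent standard Gaussian matrix.

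Consider a deterministic procedure, which may depend on $a$ and $A$, that adaptively requests the images of at most $K-1$ vectors under an unknown matrix. Assume that it never lets their span $Z$ satisfy $\|P_Za\|^2>\tau^*$. Its *record* is the list of requests and answers. Write $\mathbb P$, $\mathbb P'$ and $\mathbb P''$ for probabilities when the unknown matrix is, respectively,

$$\gamma ba^T+\nu E_bGE_a,\qquad \nu GE_a,\qquad \nu G.$$

**Lemma 4.2.**

*(i) If $\mathcal E$ is determined by the record, then $\mathbb P(\mathcal E)\le C\,\mathbb P''(\mathcal E)^{1/4}$.*

*(ii) If $\mathcal E$ is determined by the record and $b$, then $\mathbb P(\mathcal E)\le e^{C\sqrt h}\,\mathbb P'(\mathcal E)^{1/2}$.*

*Proof.* Requests in the span of earlier ones can be dropped. We append requests orthogonal to $Z+\mathbf Ra$ until $\dim Z=K-1$. We then append a unit vector $v\perp Z$ with $\langle a,v\rangle^2=\tau^*-\|P_Za\|^2$. We may therefore assume that the procedure always ends with

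$$\dim Z=K,\qquad \|P_Za\|^2=\tau^*.$$

*Comparison of $\mathbb P$ and $\mathbb P'$.* Apply the Gram–Schmidt process to the requests, obtaining vectors $u_j$ for which the $E_au_j$ are orthonormal. Divide the corresponding answers by $\nu$ and call them $\zeta_j$.

Given the past, $\zeta_j$ is standard normal under $\mathbb P'$. Given the past and $b$, it has law $\mathcal N(m_jb,\,I-\gamma bb^T)$ under $\mathbb P$, where $m_j=\gamma\langle a,u_j\rangle/\nu$. By (4.1) and $N\tau^*=1000\sqrt h$, the sum

$$\Gamma=\sum_jm_j^2=36N\gamma^2\phi(\tau^*)=O(\sqrt h)$$

is deterministic.

Let $\ell_m$ be the density of $\mathcal N(m,1-\gamma)$ with respect to $\mathcal N(0,1)$. For fixed $b$, the likelihood ratio of the record is $\Lambda_b=\prod_j\ell_{m_j}(\langle b,\zeta_j\rangle)$.

Fix two sign vectors $b,b'$ and put $\rho=\langle b,b'\rangle$. By (A4), the conditional $\mathbb P'$-mean of the $j$-th factor of $\Lambda_b\Lambda_{b'}$ is

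$$(1-\gamma^2\rho^2)^{-1/2}\exp\frac{\rho m_j^2}{1+\gamma\rho}.$$

Dividing each factor by its conditional mean gives a martingale of mean one. The product of these conditional means is deterministic, so

$$\mathbb E'[\Lambda_b\Lambda_{b'}]=(1-\gamma^2\rho^2)^{-K/2}\exp\frac{\rho\Gamma}{1+\gamma\rho}\le\exp\Big(\Gamma\rho+\tfrac12B\rho^2\Big), \tag{4.2}$$

where $B=K\ln(1/p)=O(\sqrt h)$. Here we used $\rho/(1+\gamma\rho)\le\rho$ and the convexity bound $-\ln(1-\gamma^2\rho^2)\le-\rho^2\ln(1-\gamma^2)$.

Taking $b'=b$ and applying the Cauchy–Schwarz inequality proves (ii).

For independent $b$ and $b'$, the number $\rho$ is an average of $|A|$ independent signs. Hence $\mathbb Ee^{\theta\rho}\le e^{\theta^2/h}$ for all real $\theta$. With an auxiliary standard normal variable $\xi$, (4.2) gives

$$\mathbb E'\big[(\mathbb E_b\Lambda_b)^2\big]\le\mathbb E\,e^{(\Gamma+\sqrt B\xi)\rho}\le e^{2\Gamma^2/h}\Big(1-\frac{4B}h\Big)^{-1/2}=O(1).$$

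Thus $\mathbb P(\mathcal E)\le C\,\mathbb P'(\mathcal E)^{1/2}$ for every event determined by the record.

*Comparison of $\mathbb P'$ and $\mathbb P''$.* Now orthonormalize the requests in the Euclidean inner product, obtaining vectors $v_j$. Let $\zeta_j$ be their answers divided by $\nu$, and put $\alpha_j=\langle a,v_j\rangle$. Then $\|\alpha\|^2=\tau^*$.

For fixed requests, the rows of $(\zeta_1,\dots,\zeta_K)$ are independent centered normal vectors. Their covariance is $I-\gamma\alpha\alpha^T$ under $\mathbb P'$ and $I$ under $\mathbb P''$. Adaptive requests have the same successive conditional densities. The likelihood ratio is therefore

$$\Lambda=(1-\gamma\tau^*)^{-N/2}\exp\Big(-\frac{\gamma\|\sum_j\alpha_j\zeta_j\|^2}{2(1-\gamma\tau^*)}\Big).$$

Each $\alpha_j$ is determined by the past, and $\sum_j\alpha_j^2$ is deterministic. The exponential martingale then shows that $\sum_j\alpha_j\zeta_j\sim\mathcal N(0,\tau^*I)$ under $\mathbb P''$. Consequently

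$$\mathbb E''\Lambda^2=\big(1-(\gamma\tau^*)^2\big)^{-N/2}=O(1),$$

because $N(\tau^*)^2=1000/K$. Hence $\mathbb P'(\mathcal E)\le C\,\mathbb P''(\mathcal E)^{1/2}$, and (i) follows. ∎

### 4.2. Two adjacent links

Fix $2\le k\le K$. The *$k$-stopped run* halts immediately before the first product that would raise the exposure of link $k-1$ or link $k$ above $\tau^*$.

**Lemma 4.3.** *Fix a position in the sequence of products. Let $H$ be a matrix determined by $A_{k-1}$ and the vectors computed up to that position. With high probability, either the $k$-stopped run halts before reaching the position, or*

$$\|Ha_k\|^2\le\frac{8L^2}{Kh}\big(\|H\|_F^2+K\|H\|^2\big). \tag{4.3}$$

*Proof.* Let $\mathcal E$ be the event that all supports are regular, the position is reached, and (4.3) fails.

Condition on all supports and on all remaining randomness except $(\sigma_k,G_{k-1})$. These two objects occur only in $W_{k-1}$, so the stopped run is a procedure covered by Lemma 4.2. Part (i) lets us replace $W_{k-1}$ by $\nu G_{k-1}$. Applying it again to $(\sigma_{k+1},G_k)$, we replace $W_k$ by $\nu G_k$. By Jensen's inequality,

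$$\mathbb P(\mathcal E)\le C\,\mathbb Q(\mathcal E)^{1/16},$$

where $\mathbb Q$ refers to the experiment with both replacements.

Under $\mathbb Q$, the unstopped run does not involve $A_k$. The matrix $H$ computed in that run is thus independent of $\delta_k$. Apply (A2) to the convex function $\delta\mapsto\|H\Pi(\delta-p\mathbf e)\|$. With probability at least $1-e^{-L^2/2}$,

$$\|H\Pi\delta_k\|\le\sqrt p\,\|H\|_F+L\|H\|.$$

A regular support has $\|\Pi\delta_k\|^2\ge h/4$, so this inequality implies (4.3). Hence $\mathbb Q(\mathcal E)$ and $\mathbb P(\mathcal E)$ are negligible. ∎

For an orthogonal projector of rank at most $K$, the right-hand side of (4.3) is at most $16L^2/h$.

**Lemma 4.4.** *With high probability, $t_k\ge t_{k-1}$, and $\tau_k^t\le16L^2/h$ for every $t\le T$ with $t<t_{k-1}$.*

*Proof.* If $t<t_{k-1}$ and $t\le t_k$, the stopped run reaches the position just before the product $(t,k)$. At that position $Z_k^t$ is known. Lemma 4.3 with $H=P_{Z_k^t}$ and a union bound over $t$ give

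$$\tau_k^t\le16L^2/h<\tau^*$$

for all such $t$. This excludes $t_k<t_{k-1}$ and proves both assertions. ∎

It remains to study the query that exposes link $k-1$. That query may send $b_k$ into layer $k$. Its matrix $D^t_k$, however, was chosen while the signs of $b_k$ were still essentially unknown.

**Lemma 4.5.** *With high probability, if $t=t_{k-1}$ is finite, then*

$$\tau_k^t\le\frac{CL^2}{h}+\frac{C}{KL^2}\,\phi(\tau_{k-1}^t). \tag{4.4}$$

*Proof.* By a union bound, we may fix $t$ and work on the event $t=t_{k-1}$. By Lemma 4.4, we may assume that $t_k\ge t$ and $\tau_k^{t-1}\le16L^2/h$. The stopped run then reaches the position just before the product $(t,k-1)$. Write $a=a_k$ and $b=b_k$.

*The new input of link $k$.* Decompose $u_{k-1}^t=u_0+\omega\tilde u$, where $u_0\in Z_{k-1}^{t-1}$ and $E_{a_{k-1}}\tilde u$ is a unit vector orthogonal to $E_{a_{k-1}}Z_{k-1}^{t-1}$. We have $\omega\ne0$ because the exposure increases. By (3.1),

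$$W_{k-1}\tilde u=\nu(mb+E_bg),\qquad m=\frac{\gamma\langle a_{k-1},\tilde u\rangle}{\nu},\qquad g=G_{k-1}E_{a_{k-1}}\tilde u.$$

Given the supports, the signs and the earlier products, $g$ is standard normal. Also, (4.1) gives

$$m^2\le36N\phi(\tau_{k-1}^t). \tag{4.5}$$

Let $w$ be the component of $u_k^t$ orthogonal to $Z_k^{t-1}$. Then

$$w=f+F(mb+E_bg),\qquad F=\lambda\omega\nu\,(I-P_{Z_k^{t-1}})\Pi D_k^t,$$

where $f$ and $F$ are determined by $A_{k-1}$ and the earlier computations. If $w=0$, the exposure does not change. Otherwise

$$\tau_k^t=\tau_k^{t-1}+\frac{\langle a,w\rangle^2}{\|w\|^2}. \tag{4.6}$$

*Removing the leading singular directions.* Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $F$. Let $V$ be spanned by $f$ and the first $K-1$ left singular vectors, and put

$$H=(I-P_V)F,\qquad \Sigma=\sum_j\min(\varsigma_j,\varsigma_K)^2.$$

Then $\dim V\le K$, $\|H\|_F^2\le\Sigma$ and $K\|H\|^2\le K\varsigma_K^2\le\Sigma$. By Lemma 4.3, with high probability,

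$$\|P_Va\|^2\le\frac{16L^2}{h},\qquad \|H^Ta\|^2\le\frac{16L^2\Sigma}{Kh}. \tag{4.7}$$

Since $w=P_Vw+H(mb+E_bg)$,

$$|\langle a,w\rangle|\le\|P_Va\|\,\|w\|+|m|\,|\langle H^Ta,b\rangle|+|\langle E_bH^Ta,g\rangle|. \tag{4.8}$$

If $\Sigma=0$, then $H=0$ and (4.4) follows. Assume that $\Sigma>0$.

*The numerator.* The Gaussian tail bound gives, with high probability,

$$|\langle E_bH^Ta,g\rangle|\le L\|H^Ta\|. \tag{4.9}$$

For the middle term of (4.8), condition on regular supports and on all remaining randomness except $(\sigma_k,G_{k-1})$. Under the measure $\mathbb P'$ of Lemma 4.2, the vector $H^Ta$ is independent of $\sigma_k$. By Hoeffding's inequality, the bound

$$\langle H^Ta,b\rangle^2\le\frac{L}{\sqrt h}\|H^Ta\|^2 \tag{4.10}$$

fails with $\mathbb P'$-probability at most $2e^{-L\sqrt h/4}$. Lemma 4.2(ii) shows that its actual failure probability is negligible.

*The denominator.* The matrix $FE_b-F$ has rank at most one, so the $j$-th singular value of $FE_b$ is at least $\varsigma_{j+1}$. Shifting a centered normal variable makes its square stochastically larger. Working in the singular basis of $FE_b$, we see that $\|w\|^2$ conditionally dominates

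$$\sum_{j\ge2}\min(\varsigma_j,\varsigma_K)^2\xi_j^2,$$

where the $\xi_j$ are independent standard normal variables. The weights are at most $\Sigma/K$, and their sum lies between $(1-1/K)\Sigma$ and $\Sigma$. By (A3), with probability at least $1-e^{-K/64}$,

$$\|w\|^2\ge\Sigma/2. \tag{4.11}$$

Combining (4.7)–(4.11), we obtain

$$\frac{\langle a,w\rangle^2}{\|w\|^2}\le\frac{48L^2}{h}+\frac{96L^2}{Kh}\Big(\frac{m^2L}{\sqrt h}+L^2\Big).$$

Substituting (4.5), $N=1000Kh$ and $\sqrt h=KL^5$, and using (4.6), gives (4.4). ∎

### 4.3. Proof of the Main Theorem

**Proposition 4.6.** *For every $\lambda\in(0,1]$ and every strategy with $T<K/3$ queries, $\tau_K^T\le\tau^*$ holds with high probability.*

*Proof.* With high probability, Lemmas 4.4 and 4.5 hold for all $k$. In particular, $1\le t_1\le t_2\le\dots\le t_K$.

Suppose that $t_j=t_{j+1}=t_{j+2}=t_{j+3}=t<\infty$. We start from $\phi(\tau_j^t)\le1000K$ and use $\phi(\tau)\le2\tau$ for $\tau\le\frac12$. Three applications of (4.4) give

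$$\tau_{j+1}^t=O(L^{-2}),\qquad \tau_{j+2}^t=O(K^{-1}L^{-4}),\qquad \tau_{j+3}^t=O(K^{-2}L^{-6}).$$

For large $K$, the last quantity is below $\tau^*=K^{-2}L^{-5}$, which contradicts $t_{j+3}=t$. Thus each finite value occurs at most three times among the $t_k$, and $t_K\ge K/3>T$. ∎

*Proof of Theorem 4.1.* Take $\lambda=1$ and fix the random seed of the algorithm. We add three queries:

1. At the start, compute $M\mathbf e$, which supplies $q$.
2. After the output $x$ is chosen, compute $Mx$, which supplies $z=x+s$.
3. Finally, solve (2.3) with $D=0$ and $\bar r=z$.

The resulting strategy makes $T\le K/4+3<K/3$ queries, and its last input to link $K$ is $\Pi z_K$. If $\mathcal G$ holds and $x$ is an $n/2$-solution, Lemma 3.3 gives

$$\tau_K^T\ge\frac{\langle a_K,z_K\rangle^2}{\|z_K\|^2}\ge\frac1{600}>\tau^*.$$

By Proposition 4.6, this has negligible probability, uniformly in the seed.

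The required distribution is that of the layered instance conditioned on $\mathcal G$. Its matrices are monotone by Lemma 3.2, and the conditioning increases probabilities by at most a factor of two. The last assertion follows with $K=\lfloor n^{1/4}/\ln^3n\rfloor$. ∎

**Remark 4.7.** The lower bound also applies to approximately feasible outputs. Suppose that $x,s\ge0$, $x^Ts\le n/4$ and $\|s-\bar s\|_\infty\le0.01$, where $\bar s=Mx+q$. Monotonicity gives $\mathbf e^Tx+\mathbf e^T\bar s\le x^T\bar s+n$. It follows that $\mathbf e^Tx\le2n$ and $x^T\bar s\le0.27n$. Since the gap is a convex function of $x$, the vector $0.99x+0.01\mathbf e$ is an $n/2$-solution.

## 5. Determining the complexity of well-conditioned problems

For $\chi\ge2$, let $\mathcal M_n(\chi)$ be the set of monotone $n\times n$ matrices whose Cayley transform satisfies $\|R\|\le1-1/\chi$. Every matrix with a positive definite symmetric part belongs to one of these sets.

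**Theorem 5.1.** *Let $n$ be sufficiently large, $\chi\ge2$ and $0<\varepsilon\le1$. Assume that*

$$\chi\ln\frac n\varepsilon\le\frac{n^{1/4}}{\ln^3n}.$$

*Then $\Theta(\chi\ln\frac n\varepsilon)$ Newton queries are necessary and sufficient for Algorithm 2.1 to find an $\varepsilon$-solution with probability at least $1/2$ for every $M\in\mathcal M_n(\chi)$.*

*Proof.* Put $\lambda=1-1/\chi$.

*Upper bound.* We use the classical Peaceman–Rachford iteration [14],

$$z^0=2\mathbf e,\qquad y^j=R(z^j-2\mathbf e),\qquad z^{j+1}=|y^j|.$$

Each step is one query with $d=d'=\mathbf e$. Since $z^1=0$ and the map is a $\lambda$-contraction,

$$\|z^{j+1}-z^j\|\le2\sqrt n\,\lambda^j,\qquad \|z^j\|\le2\chi\sqrt n.$$

Let $\vartheta=\sqrt n\,\lambda^j$. The vectors $x=(z^j+y^j)/2$ and $s=(z^j-y^j)/2$ satisfy

$$s=Mx+q,\qquad x,s\ge-\vartheta\mathbf e,\qquad x^Ts\le2\vartheta\chi\sqrt n.$$

If $\vartheta\le1$, then $(1-\vartheta)x+\vartheta\mathbf e$ is feasible, and by convexity its gap is at most $3\vartheta\chi n$. As $\chi\le n$, this gap is at most $\varepsilon$ after $O(\chi\ln\frac n\varepsilon)$ steps.

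*Lower bound.* Let $K=\lfloor\frac\chi8\ln\frac n\varepsilon\rfloor$. The assumptions imply that $K$ is large and $n\ge K^4\ln^{11}K$. On $\mathcal G$, the layered instance with parameter $\lambda$ lies in $\mathcal M_n(\chi)$ by Lemma 3.2.

Its exact solution $(x^*,s^*)$ is obtained from the recursion $z_k^*=|y_k^*|$. By homogeneity, $z_K^*$ is $\lambda^K$ times the corresponding vector of the instance with parameter $1$. Lemma 3.3 therefore gives

$$|\langle a_K,z_K^*\rangle|\ge\frac{\lambda^K\sqrt n}{10},\qquad \|z_K^*\|\le\lambda^K\sqrt{6n}.$$

For any $\varepsilon$-solution, (2.2) implies

$$\frac{\|z-z^*\|^2}{\chi}\le\|z-z^*\|^2-\|y-y^*\|^2=4(x-x^*)^T(s-s^*)\le4\varepsilon.$$

Since $\lambda^K\ge e^{-2K/\chi}\ge(\varepsilon/n)^{1/4}$ and $\chi\le n^{1/4}$, we get

$$\|z-z^*\|\le2n^{-1/8}\lambda^K\sqrt n.$$

For large $n$, it follows that $\langle a_K,z_K\rangle^2\ge\|z_K\|^2/1000>0$. We add the three queries from the proof of Theorem 4.1 and apply Proposition 4.6. A method with at most $K/4$ queries then succeeds with negligible probability. ∎

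## 6. Concluding remarks

We have shown that no rule for choosing Newton systems gives a dimension-free or polylogarithmic iteration bound for all monotone LCPs. This covers the kernel-based framework of [6] and all its randomized or history-dependent variants. In the range of Theorem 5.1, a deterministic method with a single scaling is already optimal.

The bounds count accesses to $M$, not arithmetic operations. They are asymptotic, and we have not optimized the constants or the logarithmic factors.

Three questions remain open:

1. What is the optimal exponent for randomized methods? It lies between $1/4$ and $1/2$.
2. Does a polynomial lower bound hold when products with $M^T$ are allowed? Our instances do not settle this, since power iteration on $W_k^TW_k$ would reveal $a_k$. Links with orthogonal noise are a natural candidate.
3. Does such a bound hold for symmetric or skew-symmetric matrices? Our proof uses triangularity to reduce a Newton system to one product per link.

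## Appendix A. Probabilistic facts

**(A1)** [7, Theorem II.13] A standard Gaussian $N\times N$ matrix satisfies $\|G\|\le3\sqrt N$ with probability at least $1-e^{-N/2}$.

**(A2)** [4, Theorem 6.10] Let $X$ have independent coordinates in $[0,1]$, and let $f$ be convex and $1$-Lipschitz. Then $\mathbb P\big(f(X)>\mathbb Ef(X)+u\big)\le e^{-u^2/2}$ for $u>0$.

**(A3)** [11, Lemma 1] Let $\xi_j$ be independent standard normal variables, and let $\theta\ge0$ be a nonzero vector. Then, for $u>0$,

$$\mathbb P\Big(\sum_j\theta_j\xi_j^2\le\sum_j\theta_j-2\|\theta\|\sqrt u\Big)\le e^{-u}.$$

**(A4)** Let $\xi,\xi'$ be jointly normal with mean zero, variance one and correlation $\rho$. Then

$$\mathbb E\big[\ell_m(\xi)\ell_m(\xi')\big]=(1-\gamma^2\rho^2)^{-1/2}\exp\frac{\rho m^2}{1+\gamma\rho}.$$

To verify (A4), let $\mathsf H_j$ be the orthonormal Hermite polynomials. For $|r|<1$, Mehler's formula reads

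$$\sum_{j\ge0}r^j\mathsf H_j(u)\mathsf H_j(v)=(1-r^2)^{-1/2}\exp\frac{2ruv-r^2(u^2+v^2)}{2(1-r^2)}.$$

With $r=\sqrt\gamma$, it gives $\ell_m(\xi)=\sum_j\gamma^{j/2}\mathsf H_j(m/\sqrt\gamma)\mathsf H_j(\xi)$. The expectation $\mathbb E[\mathsf H_i(\xi)\mathsf H_j(\xi')]$ equals $\rho^j$ if $i=j$ and vanishes otherwise. A second application of the formula, with $r=\gamma\rho$ and $u=v=m/\sqrt\gamma$, proves (A4).
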